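\documentclass[preprint,11pt]{revtex4}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\comp}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title{Exponential ergodicity of event-chain Monte Carlo for sphere systems: conditions and obstructions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Event-chain Monte Carlo samples systems of spheres by a non-reversible process that moves one sphere at a time. Monemvassitis, Guillin and Michel stated an ergodicity theorem for disks under Poisson refreshment, without a rate. We consider $N$ spheres in a periodic box of side $L$ and dimension $D\ge2$. The process has a deterministic drift, which must be removed before its law can converge. Once this is done, we show that repulsive soft spheres with Poisson refreshment converge exponentially fast, uniformly in the initial state, at every density. For soft disks we determine exactly which refreshment laws, fixed-time ones included, give uniform ergodicity of the relative positions at refreshment times. For hard spheres of diameter $d<L/2$ with Poisson refreshment, we prove exponential convergence on each connected component, from almost every state, for all but finitely many $d$. If $L/d$ exceeds a constant depending only on $D$ and the packing fraction is at most $2^{-D}$, uniform ergodicity holds exactly when $Nd<\sqrt D\,L$, and exponential convergence fails when $\sqrt D\,L/d$ is an integer not exceeding $N$. The rates depend on $N$ and are not explicit.
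\end{abstract}

\maketitle

\section{Introduction}

Spheres in a periodic box were the first system sampled by Markov-chain Monte Carlo \cite{Metropolis}, and they remain a demanding test for new methods. Event-chain Monte Carlo (ECMC) \cite{BKW,MKK} moves one sphere along a coordinate axis and, where a reversible scheme would reject the move, hands the motion over to another sphere. The resulting speed-up was decisive in the study of two-dimensional melting \cite{BK}.

Monemvassitis, Guillin and Michel \cite{MGM} described ECMC as a piecewise deterministic Markov process (PDMP). Their main theorem asserts that the process is ergodic in dimension two under Poisson refreshment, for soft disks and for hard disks up to a packing fraction of about $0.076$. They leave open the exponential speed of convergence and its uniformity in the initial state, and the theorem does not cover the fixed-time refreshment common in simulations.

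Exponential convergence is known for related PDMP samplers with regular potentials \cite{BRZ,DGM,ADNR,EGHLM}, and qualitative ergodicity has been studied for samplers with boundaries \cite{BGRS}. The mixing of ECMC for one-dimensional hard rods was analysed in \cite{LK}. For hard disks, H\"ollmer et al.\ \cite{HNLMK} showed by scaling arguments and simulations that ECMC escapes slowly from certain sparse packings, which are rigid under motion along a single axis. We know of no published exponential ergodicity theorem for ECMC with singular or hard-core pair interactions in dimension two or more.

Here we prove such theorems in every dimension $D\ge2$ and identify cases where they fail. We first note that the sum of all coordinates evolves deterministically, so that the statement of \cite{MGM} needs a correction: convergence at fixed times can hold only in a moving frame. In that frame, repulsive soft spheres with Poisson refreshment are always uniformly ergodic (Theorem~\ref{th:soft}). For a general refreshment law we give a sufficient condition for uniform ergodicity of their relative positions, which is also necessary when $D=2$ (Theorem~\ref{th:law}). Hard spheres of diameter $d<L/2$ with Poisson refreshment converge exponentially fast on each connected component, from almost every state and at any density, unless $d$ lies in a finite set (Theorem~\ref{th:gap}). When $L/d$ is not too small and the packing fraction is at most $2^{-D}$, a range containing that of \cite{MGM}, we find the exact threshold for uniform ergodicity and exhibit diameters at which exponential convergence fails (Theorem~\ref{th:threshold}). We do not estimate how the rates depend on $N$, and we do not decide whether the hard-sphere configuration space is connected at positive density.

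Section~\ref{sec:model} defines the systems and the process. Section~\ref{sec:inv} treats the conservation law and the invariant distributions. Section~\ref{sec:ergo} states and proves the four theorems.

\section{Event-chain dynamics of soft and hard spheres}\label{sec:model}

\subsection{Sphere systems}

Let $D\ge2$, $N\ge2$, $n=DN$ and $\T=\R/L\Z$. A configuration is a point $x=(x_1,\dots,x_N)\in(\T^D)^N=\T^n$. We write $|x_i-x_j|$ for the periodic distance and set
\[
m(x)=\min_{i\ne j}|x_i-x_j|,\qquad \Omega_r=\{x:m(x)>r\}.
\]

For \emph{soft spheres}, $\Omega=\Omega_0$ and $\pi(\mathrm dx)\propto\exp\big(-\sum_{i<j}u(|x_i-x_j|)\big)\mathrm dx$. The potential $u$ is $C^1$ on $(0,r_c]$ and vanishes on $[r_c,\infty)$, where $r_c\le L/2$. It satisfies $u'<0$ on $(0,r_c)$ and $u(0^+)=+\infty$. This class contains the truncated power laws of \cite{MGM} at every temperature.

For \emph{hard spheres} of diameter $d\in(0,L/2)$, the set $\Omega=\Omega_d$ is assumed non-empty and $\pi$ is uniform on it. The packing fraction is the total volume of the spheres divided by $L^D$.

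\subsection{The event-chain process}

Let $\V=\{1,\dots,N\}\times\{1,\dots,D\}$, with uniform distribution $\mu$, and let $(e_v)_{v\in\V}$ be the canonical basis of $\R^n$. In the state $(x,v)$ with $v=(i,a)$, the configuration has velocity $e_{ia}$: the \emph{active} sphere $i$ advances along axis $a$. At an \emph{event}, another sphere becomes active and the axis is kept. At a \emph{refreshment}, $v$ is redrawn from $\mu$. The stretch between two refreshments is a \emph{chain}. Chain lengths are independent, with a common law $R$ on $(0,\infty)$. Poisson refreshment means that $R$ is exponential with rate $\lambda>0$. We denote the process by $(X_t,V_t)$.

\step{Soft spheres.} The activity passes from $i$ to $j$ at rate $\big(\partial_{x_{ia}}u(|x_i-x_j|)\big)_+$, taken to be zero at distance $r_c$. This rate is positive exactly when $|x_i-x_j|<r_c$ and $j$ is strictly ahead of $i$ along the axis. Since $u(0^+)=\infty$, a flight almost surely stops before two centres coincide.

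Events do not accumulate. To see this, call \emph{pointer} the unwrapped $a$-th coordinate of the active sphere during a chain. It grows at unit speed and jumps forward at each event, by at most the distance between the two spheres involved. A stopped sphere can be reactivated only after the pointer has advanced by a positive multiple of $L$. Therefore
\begin{equation}\label{eq:pointer}
\text{the pointer advances by at least $L$ over any $N$ successive events.}
\end{equation}
An accumulation would thus require infinitely many events at distance at least $L/(2N)$ in finite time, and such events have bounded rate.

\step{Hard spheres.} An event, or collision, occurs when the active sphere cannot continue without overlap. A blocking sphere, chosen uniformly, becomes active. Collisions do not accumulate in a chain started in $\Omega$. Indeed, an accumulation would produce a closed sequence of spheres, each blocked by the next, whereas the sum of the free distances around such a sequence is constant during the chain and initially positive.

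Simultaneous collisions can leave spheres in contact at the end of a chain, so we allow all configurations with $m\ge d$. If collisions accumulate from such a configuration, we agree that the whole system is translated along the axis at speed $1/N$ until the next refreshment (formally, this is an extra value of $v$). The convention concerns a null set of initial states and none of the trajectories used in our minorisations.

\section{Conservation law and invariant distributions}\label{sec:inv}

For both systems, $\pi\otimes\mu$ is invariant under the dynamics without refreshment, and hence also under refreshment at independent times; see \cite{BKW,MKK} and \cite[Sec.~IV]{MGM}. This is the only result of \cite{MGM} that we use.

Let $S(x)=\sum_{i,a}x_{ia}\in\T$. The coordinates of every velocity sum to one, so
\begin{equation}\label{eq:cons}
S(X_t)=S(X_0)+t.
\end{equation}
Under $\pi$, the variable $S$ is uniform. From any initial state, the law of $X_t$ is therefore singular with respect to $\pi$ for every $t$. In particular, Theorem~1 of \cite{MGM} cannot hold in the sense of convergence in total variation at fixed times. In step (v) of its proof, the vectors that should span $\R^n$ are differences of basis vectors and span only a hyperplane. This objection does not affect time averages.

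Let $\one=(1,\dots,1)\in\R^n$. After a translation we may assume $S(X_0)=0$. Then
\[
Y_t=X_t-\frac tn\one
\]
stays in $\F=\{S=0\}$, a connected flat torus of dimension $n-1$ with tangent space $\one^\perp$. Its velocities $w_v=e_v-\one/n$ satisfy $|w_v|<1$ and $\sum_vw_v=0$. Under Poisson refreshment, $(Y_t,V_t)$ is a Markov process, whose semigroup we denote by $P_t$.

Put $\Omega^0=\Omega\cap\F$, let $\pi^0$ be the normalised Boltzmann weight on $\Omega^0$, and set $\varpi=\pi^0\otimes\mu$. On the whole of $\T^n$, the process in the moving frame preserves both $\pi\otimes\mu$ and $S$. It thus preserves almost every conditional law given $S$, and by translation all of them. Hence $\varpi$ is invariant. For a connected component $\comp$ of $\Omega^0$, we write $\varpi_\comp$ for $\varpi$ conditioned on $\comp\times\V$.

The set $\Omega_0\cap\F$ is connected, because its complement in $\F$ is a finite union of closed submanifolds of codimension $D\ge2$. Soft spheres therefore have a single component.

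\section{Exponential ergodicity of ECMC}\label{sec:ergo}

\subsection{Results and outline of the proofs}

We use $\|\nu-\nu'\|_\TV=\sup_A|\nu(A)-\nu'(A)|$. The constants $C,c>0$ may depend on all the parameters of the model and may change from line to line.

\begin{theorem}\label{th:soft}
For soft spheres with Poisson refreshment,
\begin{equation}\label{eq:unif}
\sup_z\|P_t(z,\cdot)-\varpi\|_\TV\le Ce^{-ct}\qquad(t\ge0),
\end{equation}
where the supremum is over all initial states.
\end{theorem}

In the original frame, \eqref{eq:unif} says that the law of $X_t$ is exponentially close to $\pi$ conditioned on \eqref{eq:cons}. Consequently, the expectations of bounded translation-invariant observables converge exponentially fast to their values under $\pi$. The law of $(X_s,V_s)$ averaged over $s\in[t,t+L]$ converges to $\pi\otimes\mu$ at the same rate.

For a general law $R$ we observe the configuration at refreshment times. If the chain length is fixed, $\sum_ix_i$ stays in a countable set, so we pass to the quotient $\G$ of $\T^n$ by common translations of the spheres. Let $K$ be the transition kernel of one chain on the image of $\Omega$ in $\G$, and let $\bar\pi$ be the image of $\pi$. The support of $R$ generates a closed subgroup of $\T$. If this subgroup is finite, let $h$ be its spacing, and otherwise let $h=0$. For a fixed length $T$, this gives $h=L/q$ if $T/L$ is a reduced fraction with denominator $q$, and $h=0$ if $T/L$ is irrational.

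\begin{theorem}\label{th:law}
Consider soft spheres with any refreshment law $R$. If $h=0$, or if $D=2$ and $h<Nr_c$, then
\[
\sup_{x\in\Omega}\|K^k(x,\cdot)-\bar\pi\|_\TV\le Ce^{-ck}\qquad(k\ge0).
\]
If $h\ge Nr_c$, there is an initial configuration from which the Markov chain stays in a finite set. For $D=2$, uniform ergodicity is thus equivalent to $h<Nr_c$.
\end{theorem}

The next two theorems concern hard spheres with Poisson refreshment.

\begin{theorem}\label{th:gap}
For every $D,N,L$ there is a finite set $\mathcal E$ with the following property. If $d\in(0,L/2)\setminus\mathcal E$ and $\comp$ is a connected component of $\Omega^0$, then $\varpi_\comp$ is invariant and, for all $t\ge0$ and $f\in L^2(\varpi_\comp)$,
\begin{align}
\|P_tf-\varpi_\comp(f)\|_{L^2(\varpi_\comp)}&\le Ce^{-ct}\|f\|_{L^2(\varpi_\comp)},\label{eq:L2}\\
\int\|P_t(z,\cdot)-\varpi_\comp\|_\TV\,\varpi_\comp(\mathrm dz)&\le Ce^{-ct}.\label{eq:beta}
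\end{align}
In particular, $P_t(z,\cdot)$ converges exponentially fast in total variation for $\varpi_\comp$-almost every $z$.
\end{theorem}

\begin{theorem}\label{th:threshold}
Let $\kappa=(D-1)^{-1/2}-D^{-1/2}$ and assume $(D-1)d\le\kappa L$. For $D=2$ this reads $L\ge(2+\sqrt2)d$.
\begin{enumerate}
\item[(a)] If $Nd<\sqrt D\,L$, then $\Omega^0$ is connected and \eqref{eq:unif} holds.
\item[(b)] If $Nd\ge\sqrt D\,L$ and the packing fraction is at most $2^{-D}$, there is a component $\comp$ such that
\[
\operatorname*{ess\,sup}_{z\in\comp\times\V}\|P_t(z,\cdot)-\varpi_\comp\|_\TV=1\qquad\text{for every }t\ge0.
\]
The same holds with $\varpi$ in place of $\varpi_\comp$, so \eqref{eq:unif} fails.
\item[(c)] If, in case (b), $\sqrt D\,L/d$ is an integer, then for this component the left side of \eqref{eq:beta} is at least $c\,t^{-2(n-1)}$ for all large $t$.
\end{enumerate}
\end{theorem}

The density condition of \cite{MGM} implies $Nd^2\le L^2/(6\sqrt3)$, and hence both the assumption on $L/d$ and the bound on the packing fraction. Under that condition, \cite{MGM} also asserts that $\Omega$ is connected. Step (iv) of the argument requires that the projection of a connected cluster on one of the axes leave a gap larger than $2d$. The rings of Section~\ref{sec:ring} have no such gap. We therefore do not rely on this assertion, and state Theorem~\ref{th:gap} component by component.

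Away from the boundary of $\Omega$, all the results for Poisson refreshment rest on one lemma. It uses the randomness of the refreshment times, as in \cite{BLMZ,BRZ,MGM}. We write $\Leb_B$ for Lebesgue measure restricted to $B$.

\begin{lemma}\label{lem:small}
Let $A$ be a compact subset of a component $\comp$ of $\Omega^0$. There are a ball $B\subset\comp$ and a time $t_0\ge1$ such that, for every $t_1\ge t_0$, some $\varepsilon>0$ satisfies
\[
P_t(z,\cdot)\ge\varepsilon\,\Leb_B\otimes\mu\qquad\text{for all }z\in A\times\V,\ t\in[t_0,t_1].
\]
\end{lemma}

Suppose that $\Omega^0$ is connected and that the following escape property holds.
\begin{quote}
(E) There are a compact set $A\subset\Omega^0$ and $T,c>0$ such that, from every state, the process visits $A\times\V$ before time $T$ with probability at least $c$.
\end{quote}
The strong Markov property and Lemma~\ref{lem:small} then give $P_{t_0+T}(z,\cdot)\ge c\varepsilon\,\Leb_B\otimes\mu$ for every $z$, and \eqref{eq:unif} follows by Doeblin's argument. This is how we prove Theorems~\ref{th:soft} and \ref{th:threshold}(a). In Theorem~\ref{th:law} the chain lengths may carry no randomness, and we use the event times instead. In Theorem~\ref{th:gap} property (E) may fail, and a functional inequality replaces it.

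\subsection{Soft spheres with Poisson refreshment}\label{sec:soft}

\step{(i) Proof of Lemma~\ref{lem:small}.} Enlarge $A$ so that it is connected, and let $A_s$ denote its open $s$-neighbourhood. Choose $\tau>0$ so that the closure of $A_{3\tau}$ lies in $\comp$. On $A_{3\tau}$ there are no collisions and the event rates are bounded.

Start from $(y,v)$ with $y\in A_{2\tau}$ and fix $v'\in\V$. Consider the trajectories on $[0,\tau]$ with no event and exactly $n+1$ refreshments, of which the first $n$ run through $\V$ in a fixed order and the last selects $v'$. The flight durations $(s,(t_k)_{k\in\V},s')$ have a density bounded below on the simplex of total length $\tau$. The displacement is
\[
sw_v+\sum_{k\in\V}t_kw_k+s'w_{v'}.
\]
As an affine function on the simplex, it has rank $n-1$. It vanishes at an interior point, where each $w_k$ has total weight $\tau/n$. Hence there are $c>0$ and $r\in(0,\tau)$ with
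\[
P_\tau((y,v),\cdot)\ge c\,\Leb_{B(y,r)}\otimes\mu\qquad(y\in A_{2\tau},\ v\in\V).
\]

Fix $y_*\in A$ and let $B=B(y_*,r/3)$. There is $j_0\ge1/\tau$ such that, for every $j\ge j_0$, each point of $A_\tau$ is joined to $y_*$ by $j$ steps of length less than $r/3$ within $A_\tau$. Applying the last bound along the balls of radius $r/3$ centred at these points gives $P_{j\tau}(z,\cdot)\ge c_j\Leb_B\otimes\mu$ on $A_\tau\times\V$. Finally, a process started in $A$ is still in $A_\tau$ at any time $s<\tau$. Writing $t=s+j\tau$ proves the lemma with $t_0=j_0\tau$.

\step{(ii) Sweeps.} The following moves are adapted from the expansion procedures of \cite{DLM} and \cite[Sec.~V]{MGM}. Fix an axis, a number $\tau>0$ and a ranking $\sigma$, that is, a permutation of $\{1,\dots,N\}$. A \emph{sweep} advances the spheres along the axis one at a time, in order of decreasing rank, moving sphere $i$ by an amount in $[\sigma_i\tau,(\sigma_i+\frac12)\tau]$. From any state, with probability at least $c(\tau)>0$, a refreshment occurs before time $1$ and the next $N$ chains have the axis, initial labels and lengths of a sweep. The axis and the ranking may depend on the configuration at that refreshment.

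\step{(iii) Proof of Theorem~\ref{th:soft}.} It remains to check (E). In any configuration, the first coordinates of the spheres leave a gap of length at least $L/N$ on the circle. They thus have real representatives $\xi_i$ in an interval of length $L-L/N$. Rank the spheres by increasing $\xi_i$, breaking ties arbitrarily, and sweep along the first axis with $\tau=L/(2N(N+1))$.

Let $\sigma_j>\sigma_i$. The separation $\Delta=\xi_j-\xi_i$ stays in $[0,L-L/(2N)]$ throughout the sweep. While $j$ moves, either $\Delta\le L/2$ and the rate of the pair is zero, or the pair is at distance at least $L/(2N)$. From the moment $i$ starts to move, $\Delta\ge\tau/2$, so the pair is at distance at least $\tau/2$. The total event rate is therefore at most $N\sup_{r\ge\tau/2}|u'(r)|$, whatever the initial configuration. With probability bounded below, the sweep is completed without events and ends in the compact set $\{m\ge\tau/2\}$. \hfill$\square$

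\subsection{Soft spheres with a general refreshment law}

We prove Theorem~\ref{th:law}. If $h\ge Nr_c$, start from $x_i=ir_c(1,\dots,1)$. Chains without events preserve all coordinates modulo $h$. During such a chain any two spheres are at transverse distance at least $r_c$, so no event ever occurs and only finitely many configurations are visited. From now on we assume that $h=0$, or that $D=2$ and $h<Nr_c$.

\step{(i) Moves and words.} Let $z$ be any point of $\T^n$, with coincident centres allowed, and let $\ell>0$ belong to the support of $R$. We define
\[
\text{free moves }\ z\mapsto z+\ell e_{ia},\qquad\text{event moves }\ z\mapsto z+se_{ia}+(\ell-s)e_{ja}\quad(0<s<\ell).
\]
A free move is always admissible. An event move is admissible if, in the configuration $z+se_{ia}$, sphere $j$ is strictly ahead of sphere $i$ and at distance less than $r_c$. A \emph{word} is a finite sequence of moves. It is admissible from an open set of starting points, on which it acts as a translation.

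\begin{lemma}\label{lem:dense}
From every $z$, the endpoints of the admissible words are dense in $\G$.
\end{lemma}

\noindent\emph{Proof.} Call $z'$ reachable from $z$ if it lies in the closure of these endpoints. The relation is transitive, since admissibility is an open condition. A closed subsemigroup of a compact group is a subgroup, so free moves suffice when $h=0$. When $h>0$, they allow any change of the coordinates by multiples of $h$.

Let then $D=2$ and $0<h<Nr_c$. Write $z_i=(p_i,q_i)$ and work modulo $h$. Suppose that $\delta=\operatorname{dist}(q_i-q_j,h\Z)<r_c$, and let $0<\zeta<\sqrt{r_c^2-\delta^2}$. Except for finitely many $\zeta$, free moves can arrange that $|q_i-q_j|=\delta$ and $s=p_j-p_i-\zeta\in(0,h)$. As $\ell\ge h$, the horizontal event move from $i$ to $j$ at time $s$ is admissible. Its effect modulo $h$ is
\[
(p_i,p_j)\mapsto(p_j-\zeta,\ p_i+\zeta).
\]
The excluded values of $\zeta$ are recovered by closure. Two such operations, with parameters $\zeta$ and $\zeta'$, add $\zeta-\zeta'$ to $p_i$ and subtract it from $p_j$. By iteration we can perform the \emph{shift} $(p_i,p_j)\mapsto(p_i+\theta,p_j-\theta)$ for every real $\theta$. Vertical shifts are available in the same way when $\operatorname{dist}(p_i-p_j,h\Z)<r_c$. Every shift can be undone.

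It now suffices to bring all spheres to one point, since all such configurations coincide in $\G$. Some two spheres have vertical coordinates within $h/N<r_c$ modulo $h$. A horizontal shift and then a vertical one bring them together. Suppose that a group of $k\ge2$ spheres is at one point. Take $i$ in the group and $j$ outside it, and proceed as follows.
\begin{enumerate}
\item Make $p_i=p_j$ by a horizontal shift inside the group.
\item Shift $(q_i,q_j)$ to $(q_i+\theta,q_j-\theta)$, with $|\theta|<r_c$.
\item Undo the first shift, which is allowed because $|\theta|<r_c$.
\item Equalise the vertical coordinates of the group by vertical shifts.
\end{enumerate}
The group is again at one point, and $q_j-q_i$ has changed by $-\theta(1+1/k)$. Repeat until $q_j=q_i$. Horizontal shifts then bring all $k+1$ spheres together, which completes the induction. \hfill$\square$

\step{(ii) A small set.} Call a starting point \emph{regular} for an admissible word if no two centres coincide along its trajectory. A coincidence during a flight imposes an equality between transverse coordinates, so almost every starting point is regular. Near a regular trajectory, all rates are bounded above and the rates of the prescribed events are bounded below. Thus, for starting points and chain lengths near their nominal values, the process follows the word with event times whose joint density is bounded below near the nominal times.

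By Lemma~\ref{lem:dense}, some admissible word contains an event move from sphere $1$ to sphere $j$ along axis $a$ for every $j\ge2$ and every $a$. Let $k_*$ be its number of moves and $z_*$ a regular starting point. The endpoint is an affine function of the event times. The range of its linear part contains all the vectors $e_{1a}-e_{ja}$, which span the tangent space of $\G$. The starting point and the chain lengths enter only through a translation. Restricting them to small enough neighbourhoods, we obtain an open set $U_*\ni z_*$ and a ball $B\subset\G$ such that
\begin{equation}\label{eq:smallK}
K^{k_*}(x,\cdot)\ge c\,\Leb_B\qquad(x\in U_*).
\end{equation}

\step{(iii) Passing the singularities.} For a set $U$ of configurations, let $[U]$ be the union of its images under all relabellings of the spheres.

\begin{lemma}\label{lem:shadow}
Let $z\mapsto z'$ be an admissible move, with coincidences allowed, and let $U'$ be a neighbourhood of $z'$. There are a neighbourhood $U$ of $z$ and $c>0$ such that $K(x,[U'])\ge c$ for all $x\in U\cap\Omega$.
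\end{lemma}

\noindent\emph{Proof.} Fix a small $\varepsilon\in(0,r_c)$. The move consists of one or two legs, which we follow with one modification. Suppose that the moving sphere would reach an occupied position before or at the end of the current leg. We then stop it a distance $\delta_k>0$ short of that position, let a sphere at that position continue the leg, and exchange the two labels. Here $k\ge1$ counts the exchanges, and $\delta_k\le2^{-k}\varepsilon$ is small enough for the interrupted flight to have positive length.

The $k$-th exchange displaces two labelled spheres by $\delta_k$. Every sphere therefore stays within $\varepsilon$ of its nominal position. For small $\varepsilon$, the event prescribed by an event move remains admissible, and the endpoint is interior to $U'$. The pointer advances by at most $\ell+r_c+\varepsilon$, so the number of exchanges is finite by \eqref{eq:pointer}.

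Undoing the label exchanges, we obtain finitely many flights of positive duration, which end in the interior of $[U']$. Every handover has positive rate. The moving sphere never shares its position with another one, except possibly at the first instant of its flight. In particular, spheres that share a position have not yet moved.

Now let $x\in\Omega$ be close to $z$. Whenever the path activates one of several spheres sharing a position, choose among them one that is furthest ahead in $x$. This only relabels the path. Consider the trajectories from $x$ with this sequence of active spheres, whose event times and total length are within a small $\eta>0$ of the nominal ones. During the initial part of a flight, the former companions of the moving sphere are not ahead of it, so their rates vanish. All other distances to the moving sphere are bounded below. The total rate is thus bounded above, and the rates of the prescribed events are bounded below, uniformly in $x$. These trajectories have probability at least $c(\eta)R((\ell-\eta,\ell+\eta))>0$, and they end in $[U']$. \hfill$\square$

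\step{(iv) Uniform return.} Given $z\in\G$, Lemma~\ref{lem:dense} provides a word from $z$ into $U_*$. Apply Lemma~\ref{lem:shadow} backwards along this word, using that $K$ commutes with relabellings. From all points of $\Omega$ near $z$, the set $[U_*]$ is then reached in a fixed number of steps with probability bounded below. By compactness of $\G$, it is reached from every point of $\Omega$ in a bounded number of steps, with probability bounded below.

From a relabelled copy of $U_*$, the bound \eqref{eq:smallK} holds with the corresponding copy of $B$. That copy contains a regular starting point of a word ending in $U_*$ itself. By step (ii), $U_*$ too is reached from everywhere in a bounded number of steps, with probability bounded below. Hence $K$ is $\Leb_B$-irreducible, and the mean hitting time of the small set $U_*$ is bounded uniformly in the starting point.

\step{(v) Aperiodicity and conclusion.} Let $p$ be the period of $K$. The cyclic decomposition \cite[Th.~5.4.4]{MT} gives a function $\gamma$ with values in $\Z/p\Z$, defined on an absorbing set of full $\bar\pi$-measure, which increases by one at each step. Every $z\in\G$ has a neighbourhood from which a single word, of $k$ moves say, leads into $U_*$. For almost every $x$ in this neighbourhood, step (ii) gives $K^{k+k_*}(x,\cdot)\ge c(x)\Leb_B$ with $c(x)>0$. Then $\gamma=\gamma(x)+k+k_*$ almost everywhere on $B$, so $\gamma$ is almost everywhere constant on the neighbourhood. Since $\G$ is connected, $\gamma$ is almost everywhere constant, and $p=1$.

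An irreducible aperiodic chain having a small set with uniformly bounded mean hitting time is uniformly ergodic \cite[Th.~16.0.2]{MT}. This proves Theorem~\ref{th:law}. \hfill$\square$

\subsection{Hard spheres at arbitrary density}

We prove Theorem~\ref{th:gap}. The role of stressed configurations in step (i) is classical \cite{Connelly,BBK}. Step (ii) follows the space-time approach to hypocoercivity of \cite{AAMN,DHHM}; see also \cite{EGHLM}. It uses the collision rule only through the invariance of $\varpi$.

\step{(i) Exceptional diameters.} A \emph{contact} of a configuration $z$ with $m(z)=d$ is a pair at distance exactly $d$. Represent the centres in $[0,L)^D$. Near $z$, the squared distance of a contact pair is a convex quadratic function
\[
q_{ij}(x)=\|x_j-x_i+Lk_{ij}\|^2,\qquad k_{ij}\in\{-1,0,1\}^D,
\]
where the norm is Euclidean. Call $z$ \emph{stressed} if some convex combination of these functions has zero gradient at $z$. Let $\mathcal E$ be the set of $d\in(0,L/2)$ admitting a stressed configuration.

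Such a combination attains its minimum over $\R^n$ at $z$, where it equals $d^2$. It follows that
\[
d^2=\min_{x\in\R^n}\ \max_{\text{contacts }ij}q_{ij}(x).
\]
The right side depends only on the list of contacts and on the vectors $k_{ij}$. Hence $\mathcal E$ is finite.

Let $d\notin\mathcal E$, and let $z\in\F$ satisfy $m(z)=d$. The convex hull of the gradients $\nabla q_{ij}(z)$ misses the origin, so some $w$ satisfies $w\cdot\nabla q_{ij}(z)>0$ for all contacts. The gradients are orthogonal to $\one$, so we may take $w\in\one^\perp$. Near $z$, each constraint $q_{ij}>d^2$ defines the strict epigraph of a smooth function in the direction $w$. Thus $\Omega^0$ is locally the strict epigraph of a Lipschitz function, and $\{m\ge d\}\cap\F$ is locally its closure.

Consequently, $\Omega^0$ has finitely many components, and their closures are disjoint. Since $Y_t$ is continuous, each $\varpi_\comp$ is invariant, with or without refreshment. Moreover, $\comp$ is a finite union of open sets $O_j$, each isometric to a bounded Lipschitz domain in $\R^{n-1}$.

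\step{(ii) Decay in $L^2$.} The semigroup $U_t$ without refreshment is a contraction semigroup on $L^2(\varpi_\comp)$. It satisfies $U_tf(y,v)=f(y+tw_v,v)$ for $t<\operatorname{dist}(y,\partial\comp)$. Applied to continuous compactly supported $f$, this identity shows that $U_t$ is strongly continuous. Tested against $C_c^\infty(\comp)$, it shows that the generator $\mathcal B$ satisfies $\mathcal Bf(\cdot,v)=w_v\cdot\nabla f(\cdot,v)$ in the sense of distributions, for every $f$ in its domain. The generator of $P_t$ is $\mathcal B+\lambda(\Pi-I)$, where $\Pi$ is the average over $v$.

Take $f$ of mean zero in this domain, and put $f_t=P_tf$, $g_t=\Pi f_t$ and $r_t=f_t-g_t$. Since $\mathcal B$ is dissipative,
\begin{equation}\label{eq:diss}
2\lambda\int_0^1\|r_t\|^2\,\mathrm dt\le\|f\|^2-\|f_1\|^2.
\end{equation}
Let $T_v=\partial_t-w_v\cdot\nabla$. On $(0,1)\times\comp$, the backward equation reads
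\[
T_vg=-T_vr(\cdot,v)-\lambda r(\cdot,v)\qquad(v\in\V).
\]
The $n$ vectors $(1,-w_v)$ form a basis of $\R\times\one^\perp$. Every first derivative of $g$ is therefore a linear combination of the $T_vg$, and
\[
\|\nabla_{t,y}\,g\|^2_{H^{-1}((0,1)\times O_j)}\le C\int_0^1\|r_t\|^2\,\mathrm dt\qquad\text{for every }j.
\]

We now use the Ne\v{c}as inequality \cite[Sec.~IV.1]{BF}: on a bounded connected Lipschitz domain $O$, every $g\in L^2(O)$ with mean $g_O$ satisfies $\|g-g_O\|_{L^2(O)}\le C_O\|\nabla g\|_{H^{-1}(O)}$. Apply it on each cylinder $(0,1)\times O_j$. The resulting bound also controls the difference between the means over two overlapping cylinders. As $\comp$ is connected and $g$ has mean zero, we get $\int_0^1\|g_t\|^2\mathrm dt\le C\int_0^1\|r_t\|^2\mathrm dt$. Together with \eqref{eq:diss}, this gives
\[
\|f_1\|^2\le\int_0^1\|f_t\|^2\,\mathrm dt\le C\big(\|f\|^2-\|f_1\|^2\big).
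\]
By density, $P_1$ has norm less than one on functions of mean zero. This proves \eqref{eq:L2}.

\step{(iii) Decay in total variation.} Apply Lemma~\ref{lem:small} to a closed ball in $\comp$, and set $P=P_{t_0}$. We obtain a set $E$ of positive measure, a probability measure $\nu$ and $\varepsilon>0$ such that $P(z,\cdot)\ge\varepsilon\nu$ for $z\in E$. On the product space, define
\[
Q=P\otimes P,\qquad\widetilde Qf=Qf-\varepsilon^2\,(\nu\otimes\nu)(f)\,1_{E\times E}.
\]
The kernel $\widetilde Q$ is non-negative and dominated by $Q$.

Its norm on $L^2(\varpi_\comp\otimes\varpi_\comp)$ is less than one. Otherwise there would be non-negative unit vectors $f_k$ with $\|\widetilde Qf_k\|\to1$, and hence $\|Qf_k\|\to1$. By step (ii), $Q$ has norm less than one on functions of mean zero, so $f_k\to1$. This would give $\|\widetilde Q1\|=1$, which is false.

The identity $Q^k-\widetilde Q^k=\sum_{j<k}\widetilde Q^j(Q-\widetilde Q)Q^{k-1-j}$ shows that $(Q^k-\widetilde Q^k)((z,z'),\cdot)$ is a combination of the measures $\nu P^i\otimes\nu P^i$. Its two marginals are therefore equal, so
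\[
\|P^k(z,\cdot)-P^k(z',\cdot)\|_\TV\le\widetilde Q^k1(z,z').
\]
Integrating over $z$ and $z'$ bounds the left side of \eqref{eq:beta} at time $kt_0$ by $\|\widetilde Q\|^k$. The distance to $\varpi_\comp$ is non-increasing in time, so \eqref{eq:beta} follows. Finally, $\sum_ke^{ck/2}\|P_k(z,\cdot)-\varpi_\comp\|_\TV$ is integrable, hence finite almost everywhere. This completes the proof of Theorem~\ref{th:gap}. \hfill$\square$

\subsection{Uniform ergodicity of hard spheres below the threshold}

We prove Theorem~\ref{th:threshold}(a). For spheres in a box, connectivity is known when $Nd/L$ is small \cite{DLM} and more precisely when $Nd<L$ \cite{BBK}. Our range also includes stressed configurations, namely closed rows of spheres parallel to an axis.

Fix $\delta\in(0,d]$ and $z\in\F$ with $m(z)\ge\delta$. The \emph{contact graph} of $z$ joins the pairs at distance exactly $\delta$. Each oriented edge carries a \emph{bond} $b\in\R^D$ of length $\delta$. The bonds around a cycle sum to an element of $L\Z^D$. We say that the cycle \emph{winds} along axis $a$ if the $a$-th component of this sum is non-zero.

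\step{(i) There is an axis along which no cycle winds.} Suppose the contrary, and fix a spanning forest. The fundamental cycles generate all cycles, so for each axis $a$ one of them, $\Gamma_a$, winds along $a$. The union $\Gamma$ of the $\Gamma_a$ has at most $N-1+D$ edges.

The cycle $\Gamma_1$ has length at most $N\delta<\sqrt D\,L$, so it does not wind along some axis $a_0\ne1$. Let $W\le L$ be the length of the projection of $\Gamma_1$ on the $a_0$-th circle. The cycle $\Gamma_1$ covers this projection at least twice, while $\Gamma_{a_0}$ covers the whole circle. We thus have
\[
\sum_{b\in\Gamma_1}|b_1|\ge L,\qquad\sum_{b\in\Gamma}|b_a|\ge L\ \text{ for all }a,\qquad\sum_{b\in\Gamma_1}|b_{a_0}|\ge2W,\qquad\sum_{b\in\Gamma\setminus\Gamma_1}|b_{a_0}|\ge L-W.
\]
Use $\delta\ge D^{-1/2}\sum_a|b_a|$ for the bonds of $\Gamma_1$, and $\delta\ge(D^{-1/2}+\kappa)\sum_{a\ne1}|b_a|$ for the others. Summing, and noting that $\kappa\le D^{-1/2}$, we get
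\[
(N-1+D)\delta\ge D^{-1/2}(DL+W)+\kappa(L-W)\ge(\sqrt D+\kappa)L.
\]
This contradicts $Nd<\sqrt D\,L$ and $(D-1)d\le\kappa L$.

\step{(ii) Escape.} Let $a$ be the axis found in step (i). There are real numbers $\xi_i$ such that, for every contact, $\xi_j-\xi_i$ is the $a$-th component of the bond from $i$ to $j$. For $x$ near $z$, put $\xi_i(x)=\xi_i+(x-z)_{ia}$. Call a ranking $\sigma$ \emph{compatible} with $x$ if $\sigma_j>\sigma_i$ implies $\xi_j(x)\ge\xi_i(x)$.

Choose a neighbourhood $U$ of $z$ and $\tau>0$ so small that the following holds after moving each sphere by at most $(N+1)\tau$ from a point of $U$. The contact pairs of $z$ stay at distance less than $L/2$, and the other pairs stay at a distance exceeding $\delta$ by a fixed amount.

Let $x\in U$ satisfy $m(x)\ge\delta$, and sweep along axis $a$ with a compatible ranking. For a contact pair of $z$ with $\sigma_j>\sigma_i$, the separation $\xi_j-\xi_i$ is initially non-negative and increases while $j$ moves. From then on it exceeds its initial value by at least $\tau/2$. The sweep therefore meets no collision, and it raises the squared distance of each such pair by at least $\tau^2/4$. It ends in $\{m\ge\delta+\eta\}$ for some $\eta>0$ independent of $x$. Taking $\delta=d$ and covering the compact set $\{m\ge d\}\cap\F$ by finitely many neighbourhoods $U$ proves (E).

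\step{(iii) Local connectivity.} We show that $z$ lies in the closure of $\Omega_\delta\cap\F$, and that all points of this set close enough to $z$ belong to the same component of it. In this step, displacements are projected on $\one^\perp$, which changes no pair distance. Let $\hat\sigma$ be the projection of $\sum_i\sigma_ie_{ia}$.

As in step (ii), if $x\in U$, $m(x)\ge\delta$ and $\sigma$ is compatible with $x$, then $x+t\hat\sigma\in\Omega_\delta$ for $0<t\le\tau$. Taking $x=z$ gives the first claim. If $x\in\Omega_\delta$ is close enough to $z$, then $\sigma$ is also compatible with $z$, and the points $x$, $x+\tau\hat\sigma$ and $z+\tau\hat\sigma$ lie in one component.

It remains to compare two rankings $\sigma,\sigma'$ compatible with $z$. We may assume that they differ by exchanging the consecutive ranks of two spheres $i,j$ with $\xi_i=\xi_j$. Along the segment from $z+\tau\hat\sigma$ to $z+\tau\hat\sigma'$, all other pairs stay at distance greater than $\delta$. So does the pair $ij$, unless it is a contact of $z$. In that case its bond is orthogonal to axis $a$. Moving $j$ slightly away from $i$ along this bond brings the whole segment into $\Omega_\delta$, without changing the components of its endpoints. This proves the second claim.

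\step{(iv) Global connectivity.} Let $x,y\in\Omega^0$, and let $\delta$ be the supremum of the numbers $r$ such that $x$ and $y$ are joined by a path in $\Omega_r\cap\F$. We have $\delta>0$, because $\Omega_0\cap\F$ is connected.

Suppose that $\delta\le d$. For $r<\delta$, the component of $x$ in $\{m\ge r\}\cap\F$ is compact, connected and contains $y$. These sets decrease as $r\uparrow\delta$, so their intersection is a connected subset of $\{m\ge\delta\}\cap\F$ containing $x$ and $y$. Step (iii) assigns to each of its points a component of $\Omega_\delta\cap\F$, in a locally constant way. Hence $x$ and $y$ are joined by a path in $\Omega_\delta\cap\F$. By compactness this path lies in $\Omega_r$ for some $r>\delta$, a contradiction.

Thus $\delta>d$, and $\Omega^0$ is connected. Together with (E), this proves Theorem~\ref{th:threshold}(a). \hfill$\square$

\subsection{Diagonal rings and slow convergence}\label{sec:ring}

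We prove parts (b) and (c) of Theorem~\ref{th:threshold}. The mechanism is the rigidity under motion along one axis observed in \cite{HNLMK} for B\"or\"oczky packings. A single ring of spheres is enough to produce it.

\step{(i) Construction.} Let $\alpha=\sqrt D\,L/d$. Since $1/\kappa=\sqrt{D(D-1)}\,(\sqrt D+\sqrt{D-1})$, the assumption on $L/d$ gives $L>3d$ and $\alpha>2D$. Write $k=\lceil\alpha\rceil=2p+\iota$ with $\iota\in\{0,1\}$. Then $k\le N$ and $p\ge D$. For $d'\ge d$ close to $d$, define $\varphi\in[0,\pi/2)$ by
\[
d'(2p\cos\varphi+\iota)=\sqrt D\,L.
\]
In a fixed plane containing the main diagonal, take $2p$ bonds of length $d'$ at angles alternately $\varphi$ and $-\varphi$ with the diagonal. If $\iota=1$, add one bond of length $d'$ along the diagonal. These bonds sum to $(L,\dots,L)$ and define a closed ring of $k$ spheres in $\T^D$.

At $d'=d$ we have $\cos\varphi>1-1/(2p)\ge3/4$, and hence $\sin^2\varphi<1/p\le1/D$. Every component of every bond is then at least
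\[
d\Big(D^{-1/2}\cos\varphi-(1-1/D)^{1/2}\sin\varphi\Big)>0.
\]
Only consecutive spheres touch. Indeed, the ring lifts to periodic strands in $\R^D$. Non-consecutive centres on one strand are more than $3d/2$ apart in the diagonal direction. Distinct strands are offset transversally by at least $L/\sqrt2>2d$, while each has transverse width less than $d$.

By the bound on the packing fraction, fewer than $N$ closed balls of radius $d$ cannot cover $\T^D$. We can therefore add the remaining $N-k$ spheres one by one, each at distance greater than $d$ from the previous ones. Letting $d'$ vary and translating into $\F$, we obtain a continuous curve $x(d')$. For $d'>d$ close to $d$, it lies in one component $\comp$ of $\Omega^0$.

\step{(ii) Effect of one chain.} Let $b_1^*,\dots,b_k^*$ be the bonds at $d'=d$. With indices modulo $k$, define
\[
\rho(x)=\max_{1\le i\le k}|x_{i+1}-x_i-b_i^*|.
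\]
Suppose that $\rho(x)\le\rho_0$ for a small constant $\rho_0$. The differences $x_{i+1}-x_i$ then have representatives $b_i$ close to $b_i^*$, whose sum is $(L,\dots,L)$.

During a chain along axis $a$, the transverse parts $b_i^\perp$ are constant and have norm less than $d$. By continuity and the absence of overlaps, $b_{i,a}\ge(d^2-|b_i^\perp|^2)^{1/2}$ throughout the chain. Since $\sum_ib_{i,a}=L$, each $b_{i,a}$ varies by at most
\[
\Delta=L-\sum_{i=1}^k\big(d^2-|b_i^\perp|^2\big)^{1/2},
\]
however long the chain is and whatever the other spheres do. The function $\Delta$ is smooth near $b^*$ and vanishes at $b^*$. One chain thus increases $\rho$ by at most $C_0\rho$, for a constant $C_0$.

If $\alpha$ is an integer, all the $b_i^*$ are equal. As $\sum_i(b_i-b_i^*)=0$, the linear term of $\Delta$ then vanishes, and one chain increases $\rho$ by at most $C_0\rho^2$.

\step{(iii) Proof of (b).} Fix $t$, a number $\varepsilon\in(0,\rho_0)$ and an integer $J$. The set $\comp\cap\{\rho<(1+C_0)^{-J}\varepsilon\}$ is open and non-empty. From this set, the process is in $\{\rho\le\varepsilon\}$ at time $t$ unless at least $J$ refreshments have occurred. Letting $J\to\infty$ shows that the essential supremum in (b) is at least $1-\varpi_\comp(\rho\le\varepsilon)$. This tends to one as $\varepsilon\to0$, because $\{\rho=0\}$ is a null set. The same argument applies to $\varpi$.

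\step{(iv) Proof of (c).} Let $\alpha$ be an integer, let $t$ be large and set $\varepsilon=1/(8C_0\lambda t)$. While $\rho\le2\varepsilon$, each chain increases $\rho$ by at most $4C_0\varepsilon^2$. A process started in $\{\rho\le\varepsilon\}$ therefore stays in $\{\rho\le2\varepsilon\}$ during its first $\lfloor2\lambda t\rfloor$ chains. These last beyond time $t$ with probability tending to one. Since $\varpi_\comp(\rho\le2\varepsilon)\to0$, we obtain
\[
\|P_t(z,\cdot)-\varpi_\comp\|_\TV\ge\tfrac12\qquad\text{for }z\in(\comp\cap\{\rho\le\varepsilon\})\times\V\text{ and }t\text{ large}.
\]
In this case $\varphi=O(\sqrt{d'-d})$, so $\rho(x(d'))=O(\sqrt{d'-d})$, while $m(x(d'))=d'$. Taking $d'-d$ to be a small multiple of $\varepsilon^2$ shows that $\comp\cap\{\rho\le\varepsilon\}$ contains a ball of $\F$ of radius $c\varepsilon^2$. Its $\varpi_\comp$-measure is at least $c\,t^{-2(n-1)}$, which completes the proof of Theorem~\ref{th:threshold}. \hfill$\square$

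\end{document}
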